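# On the Size of Replacements in Restricted Totally Unimodular Programs

Claude

*Autonomous unpublished manuscript*

Yannakakis solves 0, 1 programs with a restricted totally unimodular (RTUM) matrix by replacing parts attached at two variables with parts of constant size. We determine how far this extends to parts attached at $k$ integer variables of range $0,\dots,U$. The replacement must have exactly the same optimal values. Both parts must be feasible over the whole range and RTUM, with all paths between the $k$ variables of even parity. For every fixed $k\ge3$, the number of variables needed in the worst case is $2^{\Theta(U^k)}$, whereas $O(U^2)$ suffice for $k=2$. By duality, there are minimum cost flow networks with four terminals whose cost function has at most $K$ linear pieces but cannot be realized exactly with fewer than $2^{\Omega(K)}$ arcs.

## 1. Introduction

A $[-1,0,1]$ matrix defines a bipartite graph on its rows and columns, with one edge for each nonzero entry. The matrix is *restricted totally unimodular* (RTUM) if the entries on every cycle add up to a multiple of 4. Such matrices are totally unimodular [C]. Yannakakis [Y] decomposed them into basic matrices with two nonzero entries per row or per column, and reduced their 0, 1 programs to $b$-matching and max flow.

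His reduction rests on a replacement step [Y, Lemmas 12 and 13]. A part of the program that meets the rest in two variables is exchanged for a part with at most two new variables. The optimal values are preserved and the matrix remains RTUM. For general integer variables he suggests a parametric analysis of each part, noting that a convex cost on an edge can be simulated with one edge per slope.

We examine the limits of this method. Suppose that a part meets the rest in $k$ variables, the *terminals*, each with range $0,\dots,U$. Its effect on the rest is described by a table of $(U+1)^k$ numbers, and one might expect a replacement about as large as the table. We assume that all entries are finite and, as in Lemma 12 of [Y], that all paths between terminals have even parity. A replacement must have the same parities if it is to keep every surrounding matrix RTUM.

For $k=2$ the expectation is correct. Our main result is that it fails for every fixed $k\ge3$: some basic parts need $2^{\Omega(U^k)}$ variables in every such RTUM replacement. Since $2^{O(U^k)}$ variables always suffice, both the number of terminals and the order of the exponent are best possible. In the dual setting of minimum cost flows, the number of arcs needed with four terminals can be exponential in the number of linear pieces of the cost function.

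The closest earlier work concerns *mimicking networks*, which preserve minimum cuts between terminals and correspond to 0, 1 variables with $k$ growing. Hagerup et al. [HKNR] bounded their size by merging nodes that behave alike, and our general upper bound uses their argument. The lower bounds of [KrR] and [KhR] count parameters, so they cannot exceed the length of the table. The larger bound of [KPZ] applies to networks obtained by merging nodes; as in that paper, we use expensive variables to control cheap ones. Jansen and Kratsch [JK] replace totally unimodular parts of integer programs, but allow general integer programs as replacements. Krauthgamer and Mosenzon [KM] showed that exact sparsifiers for *multicommodity* flows have unbounded size. We share with them the idea that a small linear program cannot force very large numbers.

Our proof turns a small replacement into $k+1$ chains of subspaces in a space of limited dimension. We then construct a table that forces these subspaces to simulate a binary counter with $\Omega(U^k)$ bits, doubling the dimension at each count. A related contrast between three and four chains of subspaces appears in the work of Billey and Vakil [BV].

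Definitions are given in §2. In §3 we reduce RTUM parts to basic ones and prove the upper bounds. In §4 we pass from programs to subspaces, and §5 describes the counter. The lower bound is proved in §6, and §7 contains some remarks.

## 2. Definitions and preliminaries

We write $e_i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\vee,\wedge$ for componentwise maximum and minimum. A cycle, or a path between two columns, is *even* if its entries add up to a multiple of 4. This agrees with the definition by signs in [Y].

A *part* is an integer program
$$\text{minimize } w_0+wz\quad\text{subject to}\quad b'\le Az\le b,$$
with finite integer bounds on all variables. Here $A$ is a $[-1,0,1]$ matrix, the entries of $b,b'$ are integers or infinite, and the costs are real. Among the variables are $k\ge2$ *terminals* $x_1,\dots,x_k$, with bounds $0$ and $U\ge1$. We require feasibility for every $x\in\{0,\dots,U\}^k$. The minimum cost for fixed $x$ is the *value function* $\varphi(x)$. Parts with the same value function are *equivalent*.

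A part is an *even RTUM part* if $A$ is RTUM and all paths between terminals are even. Equivalently, $A$ remains RTUM when any number of rows $x_i-x_j$ are added. It is a *difference part* if every row has the form $z_u-z_v$. Difference parts are even, and basic in the sense of [Y]. Their values do not change if integrality is dropped.

A function $g:\mathbb Z^n\to\mathbb R\cup\{\infty\}$ will be called *L-convex* if
$$g(z)+g(z')\ge g(z\vee z')+g(z\wedge z')\quad\text{and}\quad g(z+\mathbf 1)=g(z).$$
This is a special case of Murota's notion [M]. It is preserved by sums and by minimizing over some of the variables. The *homogeneous form* of a function is obtained by introducing a variable $z_0=x_0$ and substituting $z_u-z_0$ for each $z_u$. The cost of a difference part, taken as $\infty$ at infeasible points, has an L-convex homogeneous form.

We use the following standard fact [Tu]. If $A$ is totally unimodular, every integer vector $d$ is a sum of vectors $d'$ such that each entry of $(d',Ad')$ is either $0$ or the sign of the corresponding entry of $(d,Ad)$. We call this a *conformal decomposition*.

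## 3. Properties of even RTUM parts

The first lemma is the usual monotonicity of optimal solutions [To].

**LEMMA 1.** *Let $g$ be L-convex and finite at only finitely many points with $z_0=0$. Suppose that every terminal vector $x\in\{0,\dots,U\}^k$ occurs at such a point. Then there are minimizers $z(x)$, with $z_0=0$ and terminal vector $x$, such that $z(0)\le z(x)\le z(0)+U\mathbf 1$ and each $z(x+e_i)-z(x)$ is a 0, 1 vector.*

PROOF. Regard $x_0$ as a terminal too. For fixed terminals the minimizers form a finite lattice; let $z(x)$ be the least one. If $x\le x'$, submodularity shows that $z(x)\wedge z(x')$ is optimal for $x$. Hence $z(x)\le z(x')$. Also $z(x+\mathbf 1)=z(x)+\mathbf 1$. Now use $0\le x\le U\mathbf 1$ and $x\le x+e_i\le x+\mathbf 1$. ∎

The next construction is in the spirit of the representation of cubic submodular functions by cuts [BM].

**LEMMA 2.** *Let $g:\mathbb Z^3\to\mathbb R$ be L-convex. Then $g(0,x_1,x_2)$, for $0\le x_1,x_2\le U$, is the value function of a difference part with $O(U^2)$ variables.*

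PROOF. Put $\Delta_i g(p)=g(p)-g(p-e_i)$. For $\{i,j,l\}=\{0,1,2\}$ let $r_l=-\Delta_i\Delta_jg\ge0$. The function $\tau=\Delta_l r_l$ does not depend on $l$. Let
$$\Pi=\{p\in\mathbb Z^3:0\le p_1-p_0\le U,\ 0\le p_2-p_0\le U\}.$$
Take a variable $y_p$ of cost $\tau(p)$ for each $p\in\Pi$. For each maximal segment $\sigma=\{p,p+e_l,\dots,p'\}$ of $\Pi$, take variables $M_\sigma$ and $m_\sigma$, of costs $r_l(p-e_l)$ and $-r_l(p')$. Impose
$$M_\sigma\ge y_p\ge\dots\ge y_{p'}\ge m_\sigma,\qquad M_\sigma\ge x_i-p_i\ge m_\sigma\quad(i\ne l).$$
Translating a subscript by $\mathbf 1$ is understood to subtract 1 from the variable. Thus only one variable of each translation class is present and pays its cost, and there are $O(U^2)$ variables.

Define a *standard solution* by letting $y_p$ be the median of the entries of $x-p$, and $M_\sigma,m_\sigma$ the larger and smaller of the two numbers $x_i-p_i$, $i\ne l$. It is feasible. We claim that it is optimal.

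Compare it with another integer solution. The change in cost is a finite sum over all translates of all variables. A translate contributes its cost if it passes from negative to nonnegative, and minus its cost if it passes the other way. Assign each $p\in\Pi$ to a segment through it, as follows. If the three statements $p_i\le x_i$ have the same truth value, use direction 0. Otherwise use the direction whose truth value is in the minority. There are three kinds of segments.

*Case 1. Both fixed coordinates satisfy $p_i\le x_i$.* The assigned points form a final piece of $\sigma$ and have nonnegative standard values. Nothing is contributed unless $m_\sigma$ becomes negative. If it does, the assigned points that become negative form a final piece, possibly empty. The contribution is $r_l(p')$ minus the sum of $\tau$ over that piece. This telescopes to a value of $r_l$, so it is nonnegative.

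*Case 2. Both satisfy $p_i>x_i$.* The assigned points form an initial piece and have negative standard values. Nothing is contributed unless $M_\sigma$ becomes nonnegative. The contribution is then $r_l(p-e_l)$ plus the sum of $\tau$ over an initial piece, again a value of $r_l$.

*Case 3. Otherwise.* No point is assigned, and $M_\sigma\ge0>m_\sigma$ in both solutions.

This proves the claim. Let $\psi(x)$ be the cost of the standard solution. Fix $x\in\Pi$, and let $\sigma=\{p,\dots,p'\}$ be the segment through $x$ in direction $l$. Only the classes of $M_\sigma$, $m_\sigma$ and the points of $\sigma$ contribute to $-\Delta_i\Delta_j\psi(x)$. The operator $-\Delta_i\Delta_j$ gives $+1$ for $M_\sigma$ and for the points up to $x$, and $-1$ for $m_\sigma$ and for the later points. Hence
$$-\Delta_i\Delta_j\psi(x)=r_l(p-e_l)+r_l(p')+[r_l(x)-r_l(p-e_l)]-[r_l(p')-r_l(x)]=2r_l(x).$$
So all three mixed differences of $\psi-2g$ vanish on $\Pi$. Moreover, translation by $\mathbf 1$ changes $\psi-2g$ by a constant. On the square $x_0=0$, the difference in directions 1, 2 shows that $\psi-2g$ is separable, and the other two show that it is affine. Halving the costs and correcting the affine term gives $g$. ∎

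**LEMMA 3.** *The value function of an even RTUM part is obtained by minimizing a sum of functions of two variables, each with an L-convex homogeneous form. The variables of this sum are, up to sign, some of the variables of the part.*

PROOF. Add three unconstrained copies of each row $x_i-x_j$. Let $J$ be the class of the terminals under the equivalence relation "joined by three edge-disjoint paths".

As in Lemma 2 of [Y], $J$ contains only columns. Indeed, three edge-disjoint paths from a row to a column would have odd sums. The union of any two splits into cycles, so any two of the sums would add up to a multiple of 4. This is impossible.

Each component $K$ of the graph without $J$ has at most two edges to $J$. Otherwise some node of $K$ would have three edge-disjoint paths to $J$, and would belong to $J$.

Form a multigraph on $J$ with an edge $uv$ for each component attached to distinct nodes $u,v$. It is connected and has no bridge. Label each edge with the parity of a path through its component. For every choice of paths, all cycles are even. Therefore the labels do not depend on the choice, and all can be made even by negating some columns of $J$. The added rows show that no terminal need be negated.

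For each $K$, choose distinct $u,v\in J$ that include its neighbors. Let $g_K(z_u,z_v)$ be the least cost of the columns of $K$, subject to the rows of $K$ and the bounds. These rows, together with the row $z_u-z_v$, form an RTUM matrix, hence a totally unimodular one. It remains to show that the homogeneous form of $g_K$ is submodular.

Let $s,t\in\mathbb Z^3$ be in its domain, and put $d=t-s$. Take optimal solutions for $s$ and $t$, and decompose their difference conformally. For a summand $d'$, the pairwise differences of $(0,d'_u,d'_v)$ are $0$ or the signs of those of $d$. Modulo $\mathbf 1$, this triple is therefore the indicator vector of a level set $\{i:d_i\ge\theta\}$. The nontrivial level sets are independent modulo $\mathbf 1$, so each occurs once for every integer $\theta$ that defines it.

Select the summands corresponding to $\theta\ge1$. Their triples add up to $d\vee0$ modulo $\mathbf 1$. Add them to the solution for $s$ and subtract them from the solution for $t$. This gives feasible solutions for $s\vee t$ and $s\wedge t$ with the same total cost. ∎

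**THEOREM 1.** *An even RTUM part with $N$ variables and $k$ terminals is equivalent to*

(a) *a difference part with $O(N^2U^2)$ variables;*

(b) *a difference part with at most $k+2^{(U+1)^k}$ variables;*

(c) *if $k=2$, a difference part with $O(U^2)$ variables.*

PROOF. (a) Combine the terms of Lemma 3 that involve the same pair of variables. By Lemma 1, each variable may be restricted to an interval of length $U$. Replace each homogeneous term $g$ by the finite L-convex function
$$\hat g(s)=\min_t\Big(g(t)+H\sum_i|s_i-t_i|\Big).$$
For large $H$ the value function is unchanged. Now apply Lemma 2 to each term.

(b) Apply Lemma 1 to the part from (a). For a nonterminal $u$, the function $z_u(x)-z_u(0)$ is determined by its 0, 1 increments along a spanning tree of the grid. So there are at most $2^{(U+1)^k}$ such functions. If $u$ and $v$ have the same one, substitute $z_u=z_v+z_u(0)-z_v(0)$. The chosen optimal solutions survive.

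(c) By Lemma 3, the value function has an L-convex homogeneous form. Make it finite as in (a) and apply Lemma 2. ∎

## 4. From programs to subspaces

Consider a bipartite graph with sides $P,Q$ and positive integer node weights $w$. Let $\Gamma(P')$ be the set of neighbors of $P'$. For $S\subseteq Q$ put
$$\rho(S)=\min_{P'\subseteq P}\big(w(S\cup\Gamma(P'))-w(P')\big).\tag{1}$$
Give each $q\in Q$ a block of $w_q$ coordinates in $\mathbb R^{w(Q)}$, and let $E(S)$ be the sum of the blocks in $S$. For each $p\in P$ take $w_p$ vectors in $E(\Gamma(p))$, all their free entries being algebraically independent. Let $E_0$ be the span of these vectors.

**LEMMA 4.** $\dim(E(S)+E_0)=\rho(S)+w(P)$.

PROOF. Delete the coordinates of $E(S)$ from the vectors. The rank of the remaining matrix is the size of a maximum matching in its support [E]. By König's theorem this is $\min_{P'}\big(w(P\setminus P')+w(\Gamma(P')\setminus S)\big)$. Add $w(S)$. ∎

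Let $\Omega=\{0,\dots,R\}^{k+1}$, with coordinates $0,\dots,k$. For nonnegative integer vectors $u,v$ with disjoint supports, the *curvature* of a function $f$ is
$$\kappa_f(x;u,v)=f(x+u)+f(x+v)-f(x+u+v)-f(x).$$
Adding an affine function to $f$ does not change it.

**LEMMA 5.** *Consider a linear program with real data, $N$ variables including $x_0,\dots,x_k$, and only constraints $z_u-z_v\le b_{uv}$. Suppose that its minimum $f(x)$ for fixed $x$ is finite on $\Omega$. Put $\nu=N|\Omega|$. Then there are subspaces $V(x)$, $x\in\Omega$, of a space of dimension $2^{O(\nu\log\nu)}$ such that*

(a) $V(x\vee x')=V(x)+V(x')$;

(b) *every signed sum of at most four curvatures has the same sign ($+$, $0$ or $-$) for $\dim V$ as for $f$.*

PROOF. Choose an optimal solution for each $x\in\Omega$, and restrict every variable to the values it takes in these solutions. As in [HN], encode a solution $z$ by the set of pairs $(v,s)$ such that $s$ is an allowed value and $z_v\ge s$. The feasible sets are closed under union and intersection. Discard the pairs that lie in all of them or in none. The feasible sets are then the closed sets of a digraph on at most $\nu$ nodes, where *closed* means that no arc leaves. Their cost is, up to a constant, a sum of node weights $w$.

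Next we round the weights (compare [FT]). For every integer vector $a$ with $\|a\|_\infty\le16$, require $aw'\ge1$, $aw'=0$ or $aw'\le-1$ according to the sign of $aw$. A multiple of $w$ solves this system. By Cramer's rule it has an integer solution with entries at most $\nu!\,16^\nu$ in absolute value. The optimal sets are the same for $w'$ as for $w$, and so are the signs in (b).

Add $\|w'\|_1$ to the weight of each terminal pair. This adds a linear function to the optimum. It also allows us to minimize over all closed sets *containing* the terminal pairs of $x$, since further terminal pairs cannot help.

Let $P$ and $Q$ be the nodes of negative and positive weight, and take absolute values of the weights. Join $p\in P$ to the nodes of $Q$ reachable from it. Let $S(x)$ be the set of nodes of $Q$ reachable from the terminal pairs of $x$. The minimum weight of a closed set containing these pairs is $\rho(S(x))$, and $S(x\vee x')=S(x)\cup S(x')$. By Lemma 4 we can take $V(x)=E(S(x))+E_0$. ∎

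For these subspaces define
$$G(x;u,v)=\big(V(x+u)\cap V(x+v)\big)/V(x).$$
By (a), its dimension is $\kappa_{\dim V}(x;u,v)$.

## 5. A counter

Let $L\ge2$ and $T=2^{L-1}$. We define a weighted bipartite graph, the *counter*. The side $Q$ has a node $X_t$ of weight $2^t$ for $0\le t\le T$. For each $t<T$ it also has nodes $Y_t^0,Y_t^1,Z_t^0,Z_t^1$ of weight $2^t$ and a node $Z_t^2$ of weight $2^{t+1}$. For each $t<T$ the side $P$ has three nodes:

- for $e=0,1$, a node of weight $2^t$ adjacent to $X_t,Y_t^e,Z_t^e$;
- a node of weight $2^{t+1}$ adjacent to $Y_t^0,Y_t^1,X_{t+1},Z_t^2$.

From now on $P,Q,w,\rho$ refer to this graph. Write $[S]=(E(S)+E_0)/E_0$. The vectors of each node of $P$ are invertible on its own $Z$ block. Hence $\dim E_0=w(P)$ and $\dim[S]=\rho(S)$, and $[Q]$ is the direct sum of the $X$ and $Y$ blocks. In this sum, $[Z_t^e]$ is the graph of an isomorphism $[X_t]\to[Y_t^e]$ for $e=0,1$. Likewise $[Z_t^2]$ is the graph of an isomorphism $[Y_t^0]\oplus[Y_t^1]\to[X_{t+1}]$.

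Let $X,Y^e,Z^e$ be the sets of all nodes with these names. Put $Y=Y^0\cup Y^1$ and $X^*=X\setminus\{X_T\}$. For a set $D$ of integers, $X(D)$ and $Y(D)$ consist of the nodes of $X$ and $Y$ with subscript in $D$.

Number the bits of $t\in\{0,\dots,T\}$ from 1 to $L$, the least significant first. For $a,b\in\{0,1\}$, let $B_j^a$ be the set of $t$ whose $j$th bit is $a$. Let $C_j^1$ be the set of $t$ whose first $j-1$ bits are all 1, and $C_j^0$ its complement. Put $D_j^{a,b}=B_j^a\cap C_j^b$. For $1\le j\le L$, the *list* $\mathcal L_j$ consists of

- the sets $\emptyset,Q,\{X_0\},X,X^*,Y,Y^0,Y^1,Z^0,Z^1,Z^2$;
- the sets $X(B_j^a)$, $X(C_j^b)$, $X(C_{j+1}^b)$, $X(D_j^{a,b})$, $X(D_j^{a,b})\cap X^*$ and $Y(D_j^{a,b})$;
- all unions of two of these.

The lists have bounded length.

**LEMMA 6.** *Suppose that a vector space has subspaces $\langle S\rangle_j$, for $1\le j\le L$ and $S\in\mathcal L_j$, with the following properties.*

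(i) *$\langle\emptyset\rangle_j=0$ and $\langle\{X_0\}\rangle_j\ne0$.*

(ii) *Every relation $[S]\subseteq[S']$, $[S]\cap[S']=[S'']$ or $[S]+[S']=[S'']$ among members of $\mathcal L_j$ also holds for the subspaces $\langle\cdot\rangle_j$.*

(iii) *$\langle S\rangle_j=\langle S\rangle_{j+1}$ for $S\in\mathcal L_j\cap\mathcal L_{j+1}$.*

*Then its dimension is at least $2^T$.*

PROOF. We omit the subscripts, using (iii) for sets shared by consecutive lists. By (ii), each $\langle Z^e\rangle$ meets $\langle X\rangle$ and $\langle Y\rangle$ in zero. Also
$$\langle X^*\rangle\subseteq\langle Y^e\rangle+\langle Z^e\rangle\quad(e=0,1),\qquad \langle Y\rangle\subseteq\langle X\rangle+\langle Z^2\rangle.$$
Projection along $\langle Z^e\rangle$ gives an injection $\alpha_e:\langle X^*\rangle\to\langle Y^e\rangle$. Projection along $\langle Z^2\rangle$ gives an injection $\beta:\langle Y\rangle\to\langle X\rangle$. Since $\langle Y^0\rangle\cap\langle Y^1\rangle=0$, the images of $\beta\alpha_0$ and $\beta\alpha_1$ meet in zero.

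For $t$ with bits $a_1,\dots,a_L$, put $F_t=\bigcap_j\langle X(B_j^{a_j})\rangle$. Then $F_0\supseteq\langle\{X_0\}\rangle\ne0$. Let $t<T$ and $v\in F_t$. Since $X^*=X(B_L^0)$, we have $v\in\langle X^*\rangle$.

Define the carries $b_1=1$ and $b_{j+1}=a_jb_j$, and write $D_j=D_j^{a_j,b_j}$. We have $X(C_1^1)=X$ and
$$\langle X(B_j^{a_j})\rangle\cap\langle X(C_j^{b_j})\rangle=\langle X(D_j)\rangle\subseteq\langle X(C_{j+1}^{b_{j+1}})\rangle.$$
By induction, $v\in\langle X(D_j)\cap X^*\rangle$ for all $j$. The relations
$$\langle X(D_j)\cap X^*\rangle\subseteq\langle Y(D_j)\rangle+\langle Z^e\rangle,\qquad \langle Y(D_j)\rangle\subseteq\langle X(B_j^{a_j\oplus b_j})\rangle+\langle Z^2\rangle$$
now give $\beta\alpha_e(v)\in\langle X(B_j^{a_j\oplus b_j})\rangle$, where $\oplus$ is addition mod 2. Since $a_j\oplus b_j$ is the $j$th bit of $t+1$, both injections send $F_t$ into $F_{t+1}$. Thus $\dim F_{t+1}\ge2\dim F_t$. ∎

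## 6. The lower bound

Fix $k\ge3$; constants may depend on $k$. We shall test each list in a region of $\Omega$ of constant size, using coordinates $0,1$ to select one member and coordinates $2,3$ to select another. Between consecutive regions one of these two pairs stays fixed and carries the subspaces along. We first need a route that fills a constant fraction of $\Omega$ without interfering with itself.

Let $I_j=\{0,1\}$ for even $j$ and $I_j=\{2,3\}$ for odd $j$.

**LEMMA 7.** *For every $m\ge2$ there are nonnegative points $p_0,\dots,p_{L+1}\in\mathbb Z^{k+1}$, with $L\ge m^k$ and all coordinates $O(m)$, such that*

(a) *from $p_j$ to $p_{j+1}$ the coordinates in $I_j$ are fixed, while in the other pair one coordinate increases and one decreases;*

(b) *$p_l\wedge p_{l+1}\not\le p_j\vee p_{j+1}$ whenever $|j-l|\ge2$.*

PROOF. We start with a polygonal path whose vertices are points $(\xi,\eta,\zeta)\in\mathbb Z\times\mathbb Z\times\mathbb Z^{k-2}$. Let $(\xi,\eta)$ go repeatedly around a Hamiltonian cycle of the $2m\times2m$ grid. On the closing edge of each round, advance $\zeta$ one step along a Hamiltonian path of $\{1,\dots,m\}^{k-2}$. This gives $4m^k$ vertices. Nonconsecutive edges are disjoint. They have bounded length and integer ends, so their distance is bounded below by a positive constant.

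Apply the injective linear map
$$(\xi,\eta,\zeta)\mapsto\Big(2(\xi+\eta)-\sum_i\zeta_i,\ -2(\xi+\eta),\ 2(\xi-\eta),\ -2(\xi-\eta)+\zeta_1,\ \zeta_2,\dots,\zeta_{k-2}\Big).$$
The coordinates of an image add up to zero. Along every edge, the two coordinates of each pair move strictly in opposite directions. On two consecutive edges at least one pair keeps its directions, because $(\xi,\eta)$ never reverses.

Magnify by a large integer constant $K$ and cut each edge into $K$ equal steps. This gives points $P_0,P_1,\dots$, and a step changes each coordinate by at most 3. Put $p_{2t}=P_t$. Let $p_{2t+1}$ take coordinates $0,1$ from $P_t$ and the others from $P_{t+1}$. Then (a) holds.

Suppose that moves $l$ and $j$ violate (b), and belong to steps $t$ and $t'$. Then $P_t\le P_{t'}+6\cdot\mathbf 1$. Both points have sum zero, so their distance is bounded. For large $K$, the two steps therefore lie on one edge or on two consecutive edges. Choose a pair $I$ that keeps its directions there.

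If the two moves have no position of $I$ in common, one coordinate of $I$ is larger at both ends of move $l$ than at both ends of move $j$. If they have a position in common, they are separated by a single move of the other pair, and they hold that pair at incomparable positions. Either case is a contradiction. Finally, translate the points to make them nonnegative. ∎

**The construction.** Take the counter for this $L$. For $0\le j\le L$, arrange the members of $\mathcal L_j\cup\mathcal L_{j+1}$ in a sequence $S_1,\dots,S_c$, where $\mathcal L_0$ and $\mathcal L_{L+1}$ are empty. Pad with empty sets so that $c\ge3$ is a constant and $S_1=S_c=\emptyset$. If $I_j=\{i,i'\}$ with $i<i'$, put
$$\lambda_a=ae_i+(c+1-a)e_{i'},\qquad\lambda^*=ce_i+ce_{i'}.$$

Choose an *offset vector* $o$ for each parity of $j$, equal to zero on $I_j$. The remaining $2k-2$ entries of the two vectors are the distinct numbers $10c\cdot2^s$, $0\le s\le2k-3$. Multiply all the points $p_j$ by $M=10c\cdot4^k$. The offsets add up to less than $M/4$. Put $R=\lfloor U/2\rfloor$, and choose $m=\Theta(U)$ so that all points $p_j+c\mathbf 1$ lie in $\Omega$.

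*Bundle $j$* consists of $c$ *gates*. Its $a$th gate has the set $S_a$ and the position
$$\gamma=(p_j\wedge p_{j+1})+\lambda_a-o.$$
We denote a gate by its position and its set by $S_\gamma$. The program has variables $x_0,\dots,x_k$, a variable $y_\gamma$ for each gate, and a variable $z_v$ for each node of the counter. Its constraints are
$$y_\gamma\le x_i-\gamma_i\ \ (0\le i\le k),\qquad z_q\ge y_\gamma\ \ (q\in S_\gamma),\qquad z_q\ge y_\gamma-1\ \ (q\in Q),$$
and $z_p\le z_q$ for each edge of the counter. With $\delta=\rho(Q)=w(Q)-w(P)$, its cost is
$$\sum_{q\in Q}w_qz_q-\sum_{p\in P}w_pz_p-\delta\sum_\gamma y_\gamma.$$

Fix an integer vector $y$. Let $\theta=\max_\gamma y_\gamma$, and let $W$ be the union of the sets of the gates attaining this maximum. At an optimum all $z_v$ are at least $\theta-1$. By (1), the nodes with $z_v\ge\theta$ have total signed weight at least $\rho(W)$, and each higher level has total at least $\rho(\emptyset)=0$. These bounds can be attained together. So the least cost of the $z$ variables is $\delta(\theta-1)+\rho(W)$.

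This cost is monotone in $y$ and grows by $\delta$ when all $y_\gamma$ grow by 1. It is therefore optimal to give each gate its largest *value*, $y_\gamma(x)=\min_i(x_i-\gamma_i)$. Up to a constant, the minimum cost is $f=f_1+f_2$, where
$$f_1(x)=-\delta\sum_\gamma y_\gamma(x),\qquad f_2(x)=\delta\,\theta(x)+\rho(W(x)).$$

Fix $x_0=R$, impose $0\le x_i\le U$, and give the other variables sufficiently wide bounds. We obtain a difference part $\mathcal P$. Its value function $\varphi$ satisfies
$$\varphi(x_1-x_0+R,\dots,x_k-x_0+R)=f(x)+\text{an affine function}\qquad(x\in\Omega).\tag{2}$$

**Curvatures.** Call $p_1,\dots,p_L$ the *sites*. The bundles *at* site $p_j$ are $j-1$ and $j$. Let $p$ be a site and $j$ one of its bundles, with data $S_a,\lambda_a,\lambda^*$. Denote the corresponding data of the other bundle at $p$ by $S'_b,\mu_b,\mu^*$.

If $1\le j<L$, put $q=p_j\vee p_{j+1}$. Name the coordinates of the pair other than $I_j$ as $s,s'$, so that $q_s=p_s$. Put $r=p+ce_{s'}$. The *walk* from $r$ to $q$ proceeds by unit increases, completing coordinate $s'$ first. It leaves $I_j$ and $s$ unchanged.

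**LEMMA 8.** (a) *For a number $\kappa_0$ depending only on $p$,*
$$\kappa_f(p;\lambda_a,\mu_b)=\kappa_0+\dim([S_a]\cap[S'_b]),$$
$$\kappa_f(p;\lambda_a,\mu^*)=\kappa_0+\rho(S_a),\qquad \kappa_f(p;\lambda^*,\mu_b)=\kappa_0+\rho(S'_b).$$

*If $1\le j<L$, then also:*

(b) $\kappa_f(r;\lambda_a,ce_s)=\kappa_f(q;\lambda_a,\mu^*)$.

(c) *For each step $x\to x+e_h$ of the walk, $\kappa_f(x;\lambda^*,e_h)=0$ or $\kappa_f(x;ce_s,e_h)=0$.*

PROOF. We begin with $f_1$. Coordinates $i,i'$ are *tied* at $x$ if $x_i-\gamma_i=x_{i'}-\gamma_{i'}$ for some gate. If they are not tied, $\kappa_{f_1}(x;e_i,e_{i'})=0$. By summing over unit squares, $\kappa_{f_1}(x;u,v)=0$ unless a coordinate in the support of $u$ is tied with one in the support of $v$ somewhere between $x$ and $x+u+v$.

Say that coordinate $i$ is *at rest* if $x_i\bmod M$ lies in $[0,2c]$. We need two facts.

(T1) *Coordinates $i,i'$ at rest, one from each pair, are not tied.* A tie would put $o_i-o_{i'}$ within $3c$ of a multiple of $M$. But exactly one of these offsets is zero, and the other lies between $10c$ and $M/4$.

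(T2) *Let $i,i'$ be at rest, one from each pair, and let $h$ be a third coordinate. If $h$ is tied with $i$ at $x$, it is not tied with $i'$ at a point $x'$ with $|x_h-x'_h|\le1$.* Suppose otherwise, and let $o,o'$ be the offset vectors of the two gates. Then $o_i-o_h$ and $o'_{i'}-o'_h$ agree modulo $M$ up to an error of $4c+1$. By the choice of offsets,
$$o_i+o'_h=o'_{i'}+o_h.$$
If $o=o'$, this gives $o_i=o_{i'}$, which is false. If $o\ne o'$, the nonzero terms are distinct powers of 2 times $10c$, so all four terms vanish. But $h$ cannot belong to both pairs.

For $f_2$ we use three observations about the gates.

(G1) If $x\le(p_j\vee p_{j+1})+c\mathbf 1$, every gate in a bundle $l$ with $|l-j|\ge2$ has value at most $-2$. This follows from Lemma 7(b) and the size of $M$.

(G2) If $x_i\le(p_l)_i$ for some $i\in I_l$, all gates of bundle $l$ have value at most $-1$. Equality is possible only for its first or last gate, whose sets are empty. We say that the bundle is *off*.

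(G3) Suppose that $x\ge p_l\wedge p_{l+1}$ and $x_i\le(p_l)_i+c$ for some $i\in I_l$. Then the values in bundle $l$ are determined by the coordinates in $I_l$, because the other terms of the minimum are at least $10c$. If these two coordinates exceed those of $p_l$ by $(a,c+1-a)$, gate $a$ has value 0 and the others are negative. If both exceed them by at least $c$, some gate is positive.

(a) The curvatures of $f_1$ vanish by (T1). Applying (G1) to both bundles at $p$ shows that all other bundles have negative values. By (G2) and (G3),
$$f_2(p+\lambda_a)=\rho(S_a),\quad f_2(p+\mu_b)=\rho(S'_b),\quad f_2(p+\lambda_a+\mu_b)=\rho(S_a\cup S'_b),$$
$$f_2(p+\lambda_a+\mu^*)=f_2(p+\mu^*),\qquad f_2(p+\lambda^*+\mu_b)=f_2(p+\lambda^*).$$
Take $\kappa_0=-f_2(p)$.

(b) Only bundles $j-1,j,j+1$ matter. Of $j-1$ and $j+1$, call the one at $p$ *near* and the other *far*. The far bundle is off whenever $x_{s'}\le q_{s'}$. Along the walk all three are off, and the near gate with $\mu_b=e_s+ce_{s'}$ has value $-1$. Thus $f_2=-\delta$ on the whole walk.

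At $r+\lambda_a$ and $q+\lambda_a$ we have $f_2=\rho(S_a)$. At $r+ce_s$ and $q+\mu^*$ a near gate is positive, so adding $\lambda_a$ does not change $f_2$. With (T1), both curvatures equal $\rho(S_a)+\delta$.

(c) Both $f_2(x)$ and $f_2(x+\lambda^*)$ are constant along the walk. Hence the first curvature vanishes unless $h$ is tied with a coordinate of $I_j$. Suppose that there is such a tie. By (T1), the step is not among the first $c$, so $x_{s'}\ge p_{s'}+2c$. From then on $f_2(x+ce_s)$ is constant too: the maximum is attained in the near bundle, whose values are determined by coordinate $s$ alone. So $f_2$ contributes nothing to the second curvature. By (T2), neither does $f_1$. ∎

**LEMMA 9.** *If subspaces $V(x)$ have properties* (a) *and* (b) *of Lemma 5 for this $f$, their ambient space has dimension at least $2^T$.*

PROOF. Consider a site $p$ and a member $S=S_a=S'_b$ of its list. The space $G(p;\lambda_a,\mu_b)$ lies in both $G(p;\lambda_a,\mu^*)$ and $G(p;\lambda^*,\mu_b)$. By Lemma 8(a) the three have the same dimension. They are therefore one space $G_S$, independent of the choice of $a$ and $b$.

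For any two members $S=S_a$ and $S'=S'_b$ of the list,
$$G_S\cap G_{S'}=G(p;\lambda_a,\mu^*)\cap G(p;\lambda^*,\mu_b)=G(p;\lambda_a,\mu_b).$$
An inclusion between subspaces is an equation between two such dimensions. Given the inclusions, an intersection or a sum is certified by an equation among at most four. In each equation $\kappa_0$ cancels. By Lemmas 5(b) and 8(a), the $G_S$ inherit all the relations in Lemma 6(ii). In particular $G_\emptyset\subseteq G_S\subseteq G_Q$. Strict inequalities are preserved too, so $G_{\{X_0\}}\ne G_\emptyset$. Thus the spaces $G_S/G_\emptyset$ satisfy (i) and (ii).

It remains to identify the spaces $G_Q/G_\emptyset$ at consecutive sites $p_j,p_{j+1}$ so that (iii) holds. Let $p$ be either site. Passing to quotients along the walk gives a map
$$\pi:\ G(p;\lambda^*,\mu^*)\to G(r;\lambda^*,ce_s)\to\dots\to G(q;\lambda^*,ce_s)\subseteq G(q;\lambda^*,\mu^*).$$

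The first arrow has kernel $(V(p+\lambda^*)\cap V(r))/V(p)$. This lies in $G_\emptyset$, because $r\le p+\mu_b$ for the gate with $\mu_b=e_s+ce_{s'}$, whose set is empty. The first arrow also maps $G(p;\lambda_a,\mu^*)$ onto $G(r;\lambda_a,ce_s)$. Indeed, $r+ce_s=p+\mu^*$, and the modular law gives
$$V(r+\lambda_a)\cap V(p+\mu^*)=\big(V(p+\lambda_a)\cap V(p+\mu^*)\big)+V(r).$$

The arrow for a step $x\to x+e_h$ has kernel
$$\big(V(x+\lambda^*)\cap V(x+ce_s)\cap V(x+e_h)\big)/V(x),$$
which is zero by Lemma 8(c). Hence $\ker\pi\subseteq G_\emptyset$. By Lemma 8(b), $\pi$ maps $G_S$ onto $G(q;\lambda_a,\mu^*)$ when $S=S_a$.

For $S\in\mathcal L_j\cap\mathcal L_{j+1}$, this image is the same from both sites. That includes $S=\emptyset$ and $S=Q$. So the two spaces $G_Q/G_\emptyset$ map isomorphically onto one quotient, and their common subspaces correspond. Make these identifications successively and apply Lemma 6. ∎

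**THEOREM 2.** *For every fixed $k\ge3$ and all large $U$, every even RTUM part equivalent to the difference part $\mathcal P$ has $2^{\Omega(U^k)}$ variables. The same bound holds for every linear program with real data, consisting of difference constraints and bounds, that has the same optimal values at the integer terminal vectors.*

PROOF. Take such a linear program with $N$ variables. Introduce $x_0$ and substitute $z_u-x_0+R$ for each variable $z_u$. All constraints become difference constraints. By (2), the minimum on $\Omega$ has the same curvatures as $f$. Lemmas 5 and 9 give
$$2^{L-1}=T\le O(\nu\log\nu),\qquad \nu=(N+1)(R+1)^{k+1}.$$
Since $L=\Omega(U^k)$, we get $N\ge2^{\Omega(U^k)}$. For even RTUM parts, apply Theorem 1(a) first. ∎

Together with Theorem 1(b), this shows that the worst-case size is $2^{\Theta(U^k)}$.

Now consider a flow network with linear arc costs, capacities, fixed node supplies, and terminals $v_0,\dots,v_k$. Its *cost function* $\Phi(d)$, $d\in\mathbb R^k$, is the minimum cost when the supply of $v_i$ is increased by $d_i$ for $i\ge1$ and $v_0$ absorbs the balance.

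**COROLLARY 1.** *For all large $K$ there is a network with four terminals whose cost function is the maximum of at most $K$ affine functions, such that every network with the same cost function has $2^{\Omega(K)}$ arcs.*

PROOF. Take $k=3$ and $U=\lfloor K^{1/3}\rfloor-1$. The linear programming dual of $\mathcal P$ is a flow network with $\Phi(d)=\max_x(dx-\varphi(x))$. By total unimodularity the maximum can be taken over the $(U+1)^3\le K$ integer points.

Suppose that a network with $n$ arcs has the same cost function. Discard isolated nonterminal nodes and remove capacities by the usual subdivision of arcs. Its dual then has $O(n)$ variables, difference constraints and bounds. The value function of this dual is polyhedral and convex, so it is determined by its conjugate $\Phi$. It therefore agrees with $\varphi$, and Theorem 2 applies. ∎

## 7. Conclusions

For even RTUM parts with general integer variables, two is the largest number of terminals that always permits a replacement of size polynomial in the table of values. For any fixed larger number, merging variables that behave alike is optimal up to a constant factor in the exponent.

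The lower bound concerns the size of replacements and says nothing about the time needed to solve the programs. It uses exact equality of values, and the costs in the counter have about as many bits as the counter has nodes. We have not treated small costs, approximate replacements, or replacements with an arbitrary totally unimodular matrix.
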